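# Learning Recursive Horn Programs with Invented Unary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning of recursive function-free Horn programs whose auxiliary predicates are never observed. An example is a finite relational database, and its classification tells only whether the program derives its goal. For fixed $k$ and $r$ and bounded arity, we show that programs with $r$ hidden unary predicates and connected clauses of at most $k$ variables are learnable in polynomial time from equivalence and membership queries. The number of clauses and the form of the recursion are unrestricted. The learner invents its own unary predicates, and may use more than $r$ of them. Its running time has degree $(kr)^{O(k)}$. If pseudorandom functions exist in NC¹, then degree $(kr)^{\Omega(k)}$ is necessary for $k\ge4$ and $r\ge6$, whatever polynomially evaluable hypotheses are used. Under the same assumption polynomial learnability is lost if disconnected clauses, one hidden binary predicate, or observable predicates in consequents are allowed.

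**Keywords:** computational learning theory, inductive logic programming, predicate invention, monadic Datalog

## 1. Introduction

Propositional Horn expressions can be identified in polynomial time from equivalence and membership queries (Angluin, Frazier, & Pitt, 1992). Khardon (1999) lifted this result to function-free first-order expressions with a bounded number of variables per clause. Related algorithms handle acyclic and closed expressions (Arimura, 1997; Reddy & Tadepalli, 1998; Arias & Khardon, 2002). In all of these the learner knows every predicate of the target, and a query may assert facts about any of them. What is identified is thus the program up to uniform equivalence (Sagiv, 1988).

A learner that only watches a program run has much less to work with. It supplies the data and sees the result, but can neither set nor read the intermediate predicates. This is the problem of *predicate invention*, a central concern of inductive logic programming (Muggleton & Buntine, 1992; Muggleton, Lin, & Tamaddoni-Nezhad, 2015; Cropper & Dumančić, 2022). Khardon (1999) closes by asking how his results relate to the inference of a program from its intended behaviour (Shapiro, 1983), and to database theory. We take up that question for programs with hidden predicates.

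Our main result is that predicate invention can be done in polynomial time for *connected monadic* programs, when the number $k$ of variables per clause and the number $r$ of hidden predicates are fixed. To illustrate the parameters, take

$$\begin{aligned}
&\mathit{Fault}(x)\to p(x),\\
&\mathit{Feeds}(y,x)\wedge \mathit{Feeds}(z,x)\wedge \mathit{Backup}(y,z)\wedge p(y)\wedge p(z)\to p(x),\\
&\mathit{Critical}(x)\wedge p(x)\to \mathit{goal}.
\end{aligned}\tag{1}$$

Here there are $|P|=4$ observable predicates of arity at most $a=2$, $m=3$ clauses, $k=3$, and $r=1$. If counterexamples have at most $n$ objects, our algorithm takes time

$$f(k,r)\,(m+n+|P|k^a)^{(kr)^{O(k)}}$$

for some function $f$. Recursion may be nonlinear and mutual, and both clauses and data may contain cycles.

We also show that this is close to the limit of what is possible, assuming pseudorandom functions in NC¹. For $k\ge4$ and $r\ge6$ the degree must be at least $\varepsilon(kr)^{k/15}$, for a constant $\varepsilon>0$. No polynomial bound holds if clauses may be disconnected, or if one hidden predicate may be binary. The same is true if observable predicates may be derived, so that Khardon's class and ours cannot be combined.

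The algorithm does not try to recover the hidden predicates. From positive examples it extracts fragments of antecedents. From negative examples it builds a single network of such fragments, which it keeps small by merging vertices. One membership query, on a cover without short cycles, certifies that every tree mapping into the network is negative, including trees too large to write down. Sets of vertices of the network become the invented predicates.

The closest earlier results on inventing predicates with queries are for deterministic automata on strings and terms (Angluin, 1987; Sakakibara, 1990), where an example displays the shape of its own derivation. On relational data, nonrecursive definitions are learnable with queries (Reddy & Tadepalli, 1997; ten Cate, Dalmau, & Kolaitis, 2013), and Cohen (1995) learns a single recursive determinate clause of constant depth. We know of no earlier polynomial algorithm for the class treated here.

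Several of our tools are borrowed. Tree-shaped expansions of monadic programs were used by Cosmadakis et al. (1988). Feder and Vardi (1998) used structures of large girth to pass from monadic sentences to finite templates, and our covers follow Margulis (1982). The lower bounds follow the cryptographic approach of Valiant (1984) and Angluin and Kharitonov (1995).

Section 2 gives definitions and Section 3 explains the obstacles. Section 4 presents the algorithm, which Section 5 extends to targets with arguments. Section 6 proves the lower bounds.

## 2. Preliminaries

### 2.1. Programs

Fix a finite set $P$ of *observable* predicates with arities between 1 and $a$. There are no constants, function symbols or equalities. An *interpretation* is a finite set of objects together with a set of ground $P$-atoms over them. A *homomorphism* of interpretations is a map of objects that preserves atoms.

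*Definition 1.* A *monadic program* is a finite set of definite clauses. Their antecedents use $P$ and further unary predicates, called *invented*. Each consequent is an invented atom or the propositional atom *goal*. A clause is *connected* if it has a variable, and the graph joining variables that share an atom is connected. The class $\mathcal M^{k,r}(P)$ consists of the monadic programs with at most $r$ invented predicates whose clauses are connected and have at most $k$ variables.

An interpretation $I$ is *positive* for a program if forward chaining from $I$ derives *goal*, and *negative* otherwise. If $I$ is positive and has a homomorphism to $J$, then $J$ is positive. We assume $k\ge2$ and $r\ge1$, and put $\alpha=|P|k^a$.

### 2.2. The learning model

We use the queries of Angluin (1988). The learner knows $P$, $k$ and $r$, and the target $T$ has $m\ge1$ clauses. A membership query (MQ) asks whether an interpretation is positive for $T$. An equivalence query (EQ) presents a hypothesis, and receives either "yes" or an interpretation that it misclassifies. Invented predicates occur in no example.

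Learning ends when the answer is "yes". Time bounds must hold throughout the run, with $n$ the largest number of objects in a counterexample received so far.

### 2.3. Labels and networks

A *label of arity $j$*, for $1\le j\le k$, is a set of $P$-atoms over $x_1,\dots,x_j$. If $j\ge2$, each atom must contain at least two distinct variables. The arity is part of the label, and a label has at most $\alpha$ atoms. A label is *true of* a tuple of objects if all its atoms are.

*Definition 2.* A *network* $N$ has finitely many *vertices* and *links*. A vertex carries a label of arity 1. A link carries a label of some arity $j\ge2$ and a tuple of $j$ vertices, possibly with repetitions. The interpretation $I(N)$ has the vertices as objects, and its atoms are obtained by instantiating all the labels.

A homomorphism $N\to N'$ maps vertices to vertices and links to links, preserving labels and tuples. The *incidence graph* of $N$ is the bipartite multigraph with one edge for each position of each link. A network is a *tree* if this graph is a tree. The *degree* of a vertex is its degree in this graph.

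We call a tree $\tau$ *positive* if $I(\tau)$ is positive for $T$. We say that $\tau$ *maps to* an interpretation $I$ if $I(\tau)$ has a homomorphism to $I$.

## 3. Some motivating examples

This section is informal. One might try to unfold a positive example into a proof tree and apply an algorithm for tree automata. But the learner does not know the proof. Moreover, even for the program (1), an example with $n$ objects can have a proof tree of size $2^{\Omega(n)}$.

Negative examples are easier to keep small. One can take their disjoint union and identify objects for as long as the result stays negative. Everything that maps into the result is negative too. Two things prevent this from converging quickly.

The first is short cycles. For the target $E(x,y)\wedge E(y,z)\wedge E(z,x)\to\mathit{goal}$, no finite negative interpretation receives homomorphisms from all the others, since triangle-free graphs have unbounded chromatic number. We therefore put a whole triangle in one link, and disregard cycles that pass through several links.

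The second is large neighbourhoods. Take the $m$ clauses

$$E(x,y)\wedge E(x,z)\wedge A_i(y)\wedge B_i(z)\to\mathit{goal}.$$

Choosing a neighbour in $A_i$ or in $B_i$ for each $i$ gives $2^m$ negative stars, and no two of their centres can be identified. In an unfolded proof, however, an object takes part in at most $r+1$ clause instances. It is thus enough to consider networks in which few labels occur near any one vertex.

## 4. Learning with invented predicates

### 4.1. Active networks

*Definition 3.* A *match* of a clause $C\in T$ in $N$ consists of a tree $\sigma$ with at most $k-1$ links, a homomorphism $\varphi:\sigma\to N$, and a map $\theta$ from the variables of $C$ to the vertices of $\sigma$ that makes all $P$-atoms of $C$ true in $I(\sigma)$.

Once the invented atoms in the antecedent have been derived under $\varphi\theta$, the match derives the consequent under $\varphi\theta$. The network is *active* if *goal* can be derived in this way, and *inactive* otherwise.

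Three facts are immediate. If $N$ is active then $I(N)$ is positive. If $N$ is active and $N\to N'$, then $N'$ is active. A disjoint union of inactive networks is inactive.

**Lemma 1.** *If the incidence graph of $N$ has no cycle of length at most $2k$, then $N$ is active if and only if $I(N)$ is positive.*

**Proof:** Let $\theta$ make the $P$-atoms of a clause $C$ true in $I(N)$. It suffices to turn $\theta$ into a match. Let $X$ be its image, and let $Y$ be the set of links containing at least two vertices of $X$.

No link repeats a vertex, as that would give a cycle of length 2. Hence a $P$-atom of $C\theta$ on a single vertex comes from the label of that vertex, and any other comes from a link in $Y$.

The incidence graph restricted to $X\cup Y$ is connected because $C$ is. It is acyclic because a cycle in it would have length at most $2|X|\le2k$. Every member of $Y$ has degree at least two in this tree, so $|Y|\le k-1$. Fill each remaining position of these links with a fresh copy of its vertex. This gives the required $\sigma$. □

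We next identify the labels that proofs need. For $C\in T$ and a partial map $\pi$ from its variables to $\{x_1,\dots,x_j\}$, let $C[\pi]$ be the set of images of those $P$-atoms of $C$ on whose variables $\pi$ is defined.

A *$T$-label* of arity $j\ge2$ consists of the atoms of some $C[\pi]$ that have at least two distinct variables. A $T$-label of arity 1 is a union of at most $r+1$ sets $C[\pi]$ with $j=1$. The number of $T$-labels is at most

$$L=km(k+1)^k+(m2^k)^{r+1}.$$

A *weakening* of a tree replaces each label by a subset of it. Put $\Delta=k(r+1)$.

**Lemma 2.** *If $N$ is active, then there is a tree $\tau\to N$ with vertex degrees at most $\Delta$ that has a positive weakening all of whose labels are $T$-labels.*

**Proof:** Fix a derivation of *goal* in $N$ that derives each fact once, and record the match used for each fact. We build $\tau$ together with its homomorphism $\varphi$ to $N$, starting from a copy of the tree in the match for *goal*.

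Whenever a copy of a match is added, each invented atom $p(y)$ in its antecedent creates a *demand* $(u,p)$, where $u$ is the copy of $\theta(y)$. If this demand has not yet been served, we serve it. To do so, take a fresh copy of the match for $p(\varphi(u))$ and identify the vertex of its consequent with $u$. The two vertices have the same image in $N$, and hence the same label. The result is again a tree.

Serving a demand creates finitely many demands, all for facts derived earlier. The process therefore ends. By induction on the order of derivation, $p(u)$ is derivable in $I(\tau)$ for every demand $(u,p)$, and so is *goal*.

Each link belongs to one copy of a match. Each vertex belongs to the copy that created it and to at most one more for each invented predicate. Its degree is therefore at most $(r+1)(k-1)\le\Delta$.

Finally, keep in each label only the atoms used by the clause instances of the copies containing that vertex or link. In a tree, an atom on one vertex can only come from that vertex, and an atom on several vertices only from the unique link containing them. So the retained sets are $T$-labels, and the derivation is unaffected. □

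By Lemmas 1 and 2, **a network is active exactly when some positive tree has a homomorphism to it**. The tree may be exponentially large, but its existence is cheap to test.

**Lemma 3.** *Whether a network $N$ is active can be decided with one membership query, in time $|N|^{O(k)}$, where $|N|$ is the length of its description.*

**Proof:** Number the edges of the incidence graph $1,\dots,e$. The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group (Sanov, 1947). Hence no nonempty reduced word in the matrices

$$g_t=A^tBA^{-t}=\begin{pmatrix}1+4t&-8t^2\\2&1-4t\end{pmatrix},\qquad 1\le t\le e,$$

is the identity. Each $g_t^{\pm1}$ has absolute row sums at most $13e^2$. So no such word of length at most $2k$ is the identity modulo $\mu=(13e^2)^{2k}+2$. Let $\Gamma=SL_2(\mathbb Z/\mu)$, which has at most $\mu^4$ elements.

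Form $\tilde N$ by taking a copy $(z,g)$ of each vertex or link $z$ for every $g\in\Gamma$. If edge $t$ puts vertex $v$ in position $i$ of link $l$, put $(v,gg_t)$ in position $i$ of $(l,g)$.

The projection $\tilde N\to N$ is a homomorphism that is bijective on the edges at each node. Every homomorphism from a tree to $N$ therefore lifts to $\tilde N$, edge by edge. Thus $N$ is active if and only if $\tilde N$ is.

A cycle in $\tilde N$ projects to a walk that never immediately retraces an edge. It therefore gives a reduced word of the same length that equals the identity in $\Gamma$. Hence all cycles are longer than $2k$, and by Lemma 1 a query on $I(\tilde N)$ gives the answer. □

### 4.2. Finding labels

For an interpretation $I$ and a set $F$ of labels, define a network $N(I,F)$ as follows. Its vertices are the pairs $(b,\lambda)$ with $\lambda\in F$ of arity 1 true of the object $b$, and $(b,\lambda)$ has label $\lambda$. For each $\beta\in F$ of arity $j\ge2$, there is a $\beta$-link on every tuple of vertices whose objects $(b_1,\dots,b_j)$ make $\beta$ true.

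We say that $F$ *explains* $I$ if $N(I,F)$ is active. Equivalently, some positive tree with labels in $F$ maps to $I$. This property is monotone in $F$, and Lemma 3 tests it.

*Table 1.* The procedure Find-Labels, applied to a positive interpretation $I$.

> 1. For each tuple of between 1 and $k$ distinct objects, put in $F$ the largest label true of it.
> 2. For $t=\alpha,\alpha-1,\dots,0$:
>    - (A) Go through $F$, deleting each label without which $F$ still explains $I$.
>    - (B) For each $\beta\in F$ with exactly $t$ atoms, let $F'=(F\setminus\{\beta\})\cup\{\beta\setminus\{A\}:A\in\beta\}$. If $F'$ explains $I$, replace $F$ by $F'$.
> 3. Return $F$.

**Lemma 4.** *Find-Labels returns a set of $T$-labels that explains $I$. At all times $|F|\le(\alpha+1)Ln^k$.*

**Proof:** After Step 1, represent each object by the vertex carrying its largest label. Every clause instance in $I$ then gives a match consisting of one vertex or of one link with its vertices. So $F$ explains $I$, and the later steps preserve this.

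At any time, Lemma 2 provides a tree $\tau$ with labels in $F$, a homomorphism $\psi:I(\tau)\to I$, and a positive weakening $\tau'$ with $T$-labels.

Suppose Step (B) considers a label $\beta$ that is not a $T$-label. Every occurrence of $\beta$ in $\tau$ becomes a proper subset in $\tau'$. Relabel each occurrence by some $\beta\setminus\{A\}$ containing that subset. The resulting tree is positive, maps to $I$, and has labels in $F'$. So $\beta$ is replaced. Labels with $t$ atoms are only introduced before round $t$, and hence only $T$-labels are returned.

For the size bound, consider the pairs formed by the label of a vertex or link in $\tau'$ and the image of its tuple under $\psi$. There are at most $Ln^k$ such pairs. For each, choose one member of $F$ that contains the label and is true of the image, and use it at all occurrences of the pair. This gives a positive tree that maps to $I$ and uses at most $Ln^k$ members of $F$.

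After Step (A) no proper subset of $F$ explains $I$, so then $|F|\le Ln^k$. Step (B) multiplies this by at most $\alpha+1$. Initially $|F|\le kn^k\le Ln^k$. □

### 4.3. Merging vertices

Put $c=2(\Delta k)^k$, so that $c=(kr)^{O(k)}$.

*Definition 4.* A *sort* over a set $\Sigma$ of labels is a chain $s=(s_0\subseteq\dots\subseteq s_k)$ of subsets of $\Sigma$, where $|s_k|\le c$ and $s_0$ consists of one label of arity 1. A tuple of $j$ sorts *fits* a label $\beta$ of arity $j$ if

$$\{\beta\}\cup s_i\subseteq s'_{i+1}$$

for all $s,s'$ in the tuple and all $i<k$. A *sorted network* gives each vertex a sort whose $s_0$ holds the label of that vertex, so that the sorts on each link fit its label.

Every tree with labels in $\Sigma$ and degrees at most $\Delta$ can be sorted. Measure distance in links. Let $s_i(v)$ hold the labels of the vertices within distance $i$ of $v$, and of the links all of whose vertices are within that distance. For $i=k$ there are at most $(\Delta k)^k$ such vertices, and fewer links.

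To *merge* two vertices of the same sort is to identify them, keeping all links. The result is again sorted.

**Lemma 5.** *There is a number $w=w(k,r)$ with the following property. If an inactive sorted network $N$ has more than $w$ vertices of one sort, then two of them can be merged so that the result is inactive.*

**Proof:** Let $D(v)$ be the set of invented predicates derivable at $v$ by matches in $N$. A *pattern* is a tree with at most $k-1$ links, a root vertex, and a set of invented predicates at each vertex. It *occurs* at $v$ if some homomorphism $\varphi$ to $N$ sends its root to $v$, and the set at each vertex $u$ is contained in $D(\varphi(u))$. The *profile* of $v$ is the set of patterns occurring at $v$, up to isomorphism.

Applying Definition 4 along paths from the root shows that a pattern occurring at a vertex of sort $s$ has all its labels in $s_k$. As $|s_k|\le c$, the number of profiles at vertices of one sort is at most some $w(k,r)$. Merge two vertices with the same sort and profile, obtaining $N'$. Patterns without links show that they have the same set $D$. So $D$ is well defined on $N'$, and we use it to define occurrence there.

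We claim that a pattern occurring at a vertex $v'$ of $N'$ occurs in $N$ at every preimage of $v'$. We use induction on the number of links, the case of none being clear.

If the root lies in several links, split the pattern at the root into smaller patterns. Each occurs at the given preimage, and the occurrences combine.

Otherwise the root lies in exactly one link. The image of this link is also a link of $N$, with some tuple $(v_1,\dots,v_j)$ there. By induction, the smaller patterns hanging from its other positions occur in $N$ at the corresponding $v_i$. So the whole pattern occurs at the $v_i$ in the position of the root, which is a preimage of $v'$. All preimages of $v'$ have the same profile, and the claim follows.

Now take a match in $N'$ whose invented antecedents hold under $D$. It is an occurrence of a pattern, rooted at the vertex of the consequent, or anywhere if the consequent is *goal*. By the claim, the pattern occurs in $N$ at a preimage of the image of the root. Hence the consequent is not *goal*, and it already holds under $D$. Derivations in $N'$ therefore stay inside $D$, and $N'$ is inactive. □

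### 4.4. The algorithm

The learner maintains a set $\Sigma$ of labels and an inactive sorted network $M$ over $\Sigma$. Let $M_s$ be the set of vertices of sort $s$.

The hypothesis $H(\Sigma,M)$ has an invented predicate $q_{s,U}$ for every sort $s$ over $\Sigma$ and every $U\subseteq M_s$. For each sort $s$, with $s_0=\{\lambda\}$, it has the clauses

$$\lambda(x)\to q_{s,M_s}(x),\qquad q_{s,\emptyset}(x)\to\mathit{goal}.$$

For each $\beta\in\Sigma$ of arity $j\ge2$, sorts $s^1,\dots,s^j$ that fit it, sets $U_i\subseteq M_{s^i}$, and position $t$, it has the clause

$$\beta(x_1,\dots,x_j)\wedge\bigwedge_{i=1}^j q_{s^i,U_i}(x_i)\to q_{s^t,U}(x_t).\tag{2}$$

Here $U$ is the set of $t$-th entries of those $\beta$-links of $M$ whose tuples lie in $U_1\times\dots\times U_j$.

**Lemma 6.** *An interpretation $I$ is positive for $H(\Sigma,M)$ if and only if some sorted tree over $\Sigma$ maps to $I$ and has no sort-preserving homomorphism to $M$.*

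**Proof:** We show that $q_{s,U}(b)$ is derivable exactly when some sorted tree, with a root of sort $s$, maps to $I$ with the root going to $b$, and $U$ is the set of images of the root under sort-preserving homomorphisms to $M$.

The clause for $\lambda$ describes the tree with one vertex. Clause (2) describes joining the roots of $j$ disjoint trees by a new link, and keeping the $t$-th as the root. Every rooted tree with a link arises in this way from smaller trees. The two directions follow by induction on derivations and on trees. Now take $U=\emptyset$. □

For negative examples we use a sorted version $N^*(I,\Sigma)$ of $N(I,\Sigma)$. Its vertices are the pairs $(b,s)$ such that $s$ is a sort over $\Sigma$ and the label in $s_0$ is true of $b$. It has a $\beta$-link, for $\beta\in\Sigma$, on every tuple whose sorts fit $\beta$ and whose objects make $\beta$ true.

Every sorted tree over $\Sigma$ that maps to $I$ has a sort-preserving homomorphism to $N^*(I,\Sigma)$. The interpretation of $N^*(I,\Sigma)$ has a homomorphism to $I$, so this network is inactive when $I$ is negative.

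*Table 2.* The algorithm Invent: learn $\mathcal M^{k,r}(P)$ using EQ and MQ.

> 1. Let $\Sigma$ and $M$ be empty.
> 2. Present $H(\Sigma,M)$ to EQ. Stop on "yes". Otherwise let $I$ be the counterexample.
> 3. If $I$ is positive for $T$, add Find-Labels$(I)$ to $\Sigma$.
> 4. If $I$ is negative for $T$:
>    - (A) Replace $M$ by its disjoint union with $N^*(I,\Sigma)$.
>    - (B) While two vertices of the same sort can be merged leaving $M$ inactive (Lemma 3), merge them.
>    - (C) Among links with the same label and tuple, keep one.
> 5. Go to Step 2.

**Theorem 1.** *The algorithm Invent learns $\mathcal M^{k,r}(P)$ using EQ and MQ. For some function $f$, it makes at most $f(k,r)\,m^{(kr)^{O(k)}}$ equivalence queries and runs in time $f(k,r)(m+n+\alpha)^{(kr)^{O(k)}}$. Its hypotheses are monadic programs, not necessarily connected, with at most $k$ variables per clause.*

**Proof:** The network $M$ is always inactive. By Lemma 4, $\Sigma$ contains only $T$-labels. So there are at most $K=(L+1)^{c(k+1)}$ sorts.

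Let $I$ be a positive counterexample, and suppose that $\Sigma$ already explains it. By Lemma 2, a positive tree over $\Sigma$ with degrees at most $\Delta$ maps to $I$. This tree can be sorted, and it has no homomorphism to the inactive network $M$. By Lemma 6 the hypothesis accepts $I$, a contradiction. Hence Step 3 adds a new label, and there are at most $L$ positive counterexamples.

Let $I$ be a negative counterexample, and let Step 4 turn $M$ into $M'$. There is a natural sort-preserving homomorphism $M\to M'$. If it identified two vertices, then merging them in $M$ would give a network with a homomorphism to $M'$, and so an inactive one. The previous execution of Step 4(B) rules this out. The map is thus injective on vertices, and by Step 4(C) also on links.

By Lemma 6, some sorted tree has a sort-preserving homomorphism to $N^*(I,\Sigma)$, and hence to $M'$, but none to $M$. So $M'$ has more vertices or more links than $M$.

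By Lemma 5, after Step 4 there are at most $wK$ vertices and $L(wK)^k$ links. Their sum bounds the number of negative counterexamples. Since $L\le f_0(k,r)m^{r+1}$ for some $f_0$, and $c=(kr)^{O(k)}$, the bound on equivalence queries follows.

A hypothesis has at most $2K+kL(2^wK)^k$ clauses. By Lemma 4 and the bounds above, the number of activity tests and the size of each tested network are at most $(wKL\alpha n)^{O(k^2)}$. Lemma 3 raises this to a power $O(k)$, which gives the time bound. □

## 5. Target predicates with arguments

In inductive logic programming an example is often a pair $(I,\bar b)$, classified by whether a target fact $t(\bar b)$ is derivable from $I$ (Cohen, 1995). Consider programs as in Definition 1, with atoms $t(\bar x)$ of arity between 1 and $a$ in place of *goal*. A recursive unary target is included, by treating it as an invented predicate $p$ and adding $p(x)\to t(x)$.

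**Corollary 1.** *These programs are learnable from queries on pairs within the bounds of Theorem 1. A hypothesis classifies $(I,\bar b)$ by running a monadic program on $I\cup\{\mathit{Ans}(\bar b)\}$, where Ans is a new predicate.*

**Proof:** Treat *Ans* as observable, and replace each clause $B\to t(\bar x)$ by $B\wedge\mathit{Ans}(\bar x)\to\mathit{goal}$. Run Invent for the resulting program. Answer a membership query by one query on a pair for each *Ans*-atom in it. A counterexample $(I,\bar b)$ gives the counterexample $I\cup\{\mathit{Ans}(\bar b)\}$. Stop when there is none. □

## 6. Lower bounds

In this section hypotheses may have any representation that can be evaluated in polynomial time. Observable predicates have arity at most two. We write $[\nu]=\{1,\dots,\nu\}$.

**Assumption.** There is a family of functions $\{0,1\}^\nu\to\{0,1\}$, each having a circuit of fan-in two and depth $O(\log\nu)$, whose random member no probabilistic polynomial time oracle algorithm distinguishes from a random function with non-negligible advantage.

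This follows, for example, from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

By the theorem of Barrington (1989), circuits of logarithmic depth have branching programs of width five and polynomial length. Let $\eta\ge1$ be an integer such that length $\nu^\eta$ suffices for this family when $\nu$ is large.

Fix a constant $d$, and let $\nu$ be a large power of two. Encoding $y\in[\nu]^d$ in binary and padding with zeros turns a member of the family into a function $G:[\nu]^d\to\{0,1\}$. Replace each step of its branching program by $d$ steps that read the coordinates in order, all but one doing nothing.

Then $G$ is computed in $\ell=d\nu^\eta$ steps from state 1. Step $t$ reads a coordinate $u_t$ that does not depend on $G$, and moves from state $j$ to state $\delta_t(j,y_{u_t})\in[5]$. The value is 1 when the last state is accepting.

**Lemma 7.** *Suppose that a class contains a target $T_G$ for each such $G$. Suppose that the signature, and interpretations $I_y$ for $y\in[\nu]^d$, can be constructed in polynomial time without knowing $G$, and that:*

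1. *the numbers of clauses, of predicates, and of objects in $I_y$ are $O(\nu^{2\eta})$;*
2. *$I_y$ is positive if and only if $G(y)=1$;*
3. *any interpretation can be classified in polynomial time from the table of values of $G$.*

*Under the Assumption, a learner for the class with running time $O((m+n+|P|)^E)$ has $E\ge d/(2\eta)$.*

**Proof:** Suppose $2\eta E<d$. If counterexamples are always of the form $I_y$, the learner finishes on $T_G$ within $Q=O(\nu^{2\eta E})$ steps.

Given an oracle, read the table of $G$, which has polynomial size $\nu^d$, and run the learner for $Q$ steps. Answer membership queries by the procedure in condition 3. On an equivalence query, return the first $I_y$ on which the hypothesis disagrees with the table. Accept if there is none.

If the oracle comes from the family, all answers are legal for $T_G$, and we accept. Now let the table be random. Each query has at most $\nu^d$ possible answers, so the learner can present at most $\nu^{d(Q+1)}$ different hypotheses over all tables. Each agrees with one table. We therefore accept with probability at most $\nu^{d(Q+1)}2^{-\nu^d}$, which tends to zero. This contradicts the Assumption. □

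The difficulty lies in condition 3. A query must not be able to give a coordinate one value when it is first read and another value later. Connected monadic clauses can enforce this for $(kr)^{\Omega(k)}$ coordinates.

**Theorem 2.** *Under the Assumption there is $\varepsilon>0$ such that, for all $k\ge4$ and $r\ge6$, any learner for $\mathcal M^{k,r}(P)$ with running time $O((m+n+|P|)^E)$ has $E\ge\varepsilon(kr)^{k/15}$.*

**Proof:** Put $B=(k-1)(r-5)$, $h=\lfloor(k-2)/2\rfloor$ and $d=B^h$. Since $B\ge kr/8\ge(kr)^{1/3}$ and $h\ge k/5$, we have $d\ge(kr)^{k/15}$. Identify the coordinates with the words in $[B]^h$. Each step of the computation will have its own copy of $y$, stored at the leaves of a tree of height $h$.

The unary observable predicates are $\mathit{Pos}_0,\dots,\mathit{Pos}_\ell$, $D_0,\dots,D_h$ and $V_1,\dots,V_\nu$. The binary ones are *Next* and $R_1,\dots,R_B$. For $u=e_1\cdots e_h$ and $v\in[\nu]$, let $\mathit{Val}_{u,v}(x)$ abbreviate

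$$R_{e_1}(x,z_1)\wedge R_{e_2}(z_1,z_2)\wedge\dots\wedge R_{e_h}(z_{h-1},z_h)\wedge V_v(z_h),$$

with fresh variables $z_i$. When it can be satisfied, we say that $x$ has value $v$ at $u$.

The invented predicates are $p_1,\dots,p_{r-5}$ and $q_1,\dots,q_5$. Write $\mathit{Full}(x)$ for $\bigwedge_jp_j(x)$, and $\mathit{Root}_t(x)$ for $\mathit{Pos}_t(x)\wedge D_0(x)\wedge\mathit{Full}(x)$. The program $T_G$ has three groups of clauses.

The first group detects conflicts. For $t\ne t'$, $i\ne i'$, $v\neq v'$ and all $u$, it contains

$$\begin{aligned}
&\mathit{Pos}_t(x)\wedge\mathit{Pos}_{t'}(x)\to\mathit{goal},\\
&D_i(x)\wedge D_{i'}(x)\to\mathit{goal},\\
&\mathit{Next}(x,x')\wedge\mathit{Val}_{u,v}(x)\wedge\mathit{Val}_{u,v'}(x')\to\mathit{goal}.
\end{aligned}$$

The second group checks that no value is missing. Partition $[B]$ into sets $J_1,\dots,J_{r-5}$ of size $k-1$. For all $j$, $v$ and $i<h$, it contains

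$$\begin{aligned}
&D_h(x)\wedge V_v(x)\to p_j(x),\\
&D_i(x)\wedge\bigwedge_{e\in J_j}\big(R_e(x,z_e)\wedge D_{i+1}(z_e)\wedge\mathit{Full}(z_e)\big)\to p_j(x).
\end{aligned}$$

The third group runs the branching program, and is the only one that depends on $G$:

$$\begin{aligned}
&\mathit{Root}_0(x)\to q_1(x),\\
&q_j(x)\wedge\mathit{Pos}_{t-1}(x)\wedge\mathit{Next}(x,x')\wedge\mathit{Root}_t(x')\wedge\mathit{Val}_{u_t,v}(x')\to q_{\delta_t(j,v)}(x'),\\
&q_j(x)\wedge\mathit{Pos}_\ell(x)\to\mathit{goal}\qquad(j\text{ accepting}).
\end{aligned}\tag{3}$$

All clauses are connected and have at most $\max(k,2h+2)=k$ variables. There are $O(\ell^2+\ell\nu+\nu^2)=O(\nu^{2\eta})$ of them.

Let $I$ be any interpretation. If a conflict clause applies then $I$ is positive, so suppose that none does. Then each object satisfies at most one $D_i$ and at most one $\mathit{Pos}_t$.

By downward induction on $i$, an object satisfying $D_i$ and *Full* has, for each word of length $h-i$, a path along that word ending in some $V_v$. In particular, an object satisfying $\mathit{Root}_t$ has a value at every coordinate.

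Call $x_0,\dots,x_\ell$ a *run* if it is a *Next*-path with $\mathit{Root}_t(x_t)$ for all $t$. Consecutive objects of a run both have values at each $u$, and every value of one equals every value of the other. So there is a single $y\in[\nu]^d$ such that $y_u$ is the only value at $u$ throughout the run.

Since positions are unique, a derivation of *goal* by (3) follows a run and computes $G$ on its vector. Conversely, a run whose vector has $G(y)=1$ gives such a derivation. For each $y$, the existence of a run with vector $y$ is a reachability problem that does not involve $G$. This proves condition 3 of Lemma 7.

Let $I_y$ be a *Next*-path of $\ell+1$ objects marked with their positions. Each is the root of a complete $B$-ary tree of height $h$, with edges $R_1,\dots,R_B$, with $D_i$ at depth $i$, and with $V_{y_u}$ at leaf $u$. Conditions 1 and 2 hold, and the theorem follows with $\varepsilon=1/(2\eta)$. □

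Thus neither $k$ nor $r$ can be left unbounded in Theorem 1. The next result shows that its other restrictions are needed too. When observable predicates may be consequents, we call $I$ positive if *goal* or a $P$-atom outside $I$ is derivable. Without invented predicates this is Khardon's setting of learning from interpretations, with the two classifications exchanged.

**Theorem 3.** *Under the Assumption, none of the following classes is learnable in polynomial time using EQ and MQ:*

*(a) $\mathcal M^{2,5}(P)$ extended by allowing disconnected clauses;*

*(b) $\mathcal M^{3,5}(P)$ extended by one binary invented predicate;*

*(c) $\mathcal M^{2,5}(P)$ extended by allowing observable predicates in consequents.*

**Proof:** Let $d$ be arbitrary. Take $\mathit{Val}_{u,v}$, for $u\in[d]$ and $v\in[\nu]$, to be unary observable predicates, and let $\mathit{Root}_t$ be just $\mathit{Pos}_t$. Keep the clauses (3) and the conflict clauses for positions. For all $u$ and $v\ne v'$, add the following.

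In case (a), add $\mathit{Val}_{u,v}(x)\wedge\mathit{Val}_{u,v'}(x')\to\mathit{goal}$.

In case (b), define the invented predicate *reach* by $\mathit{Next}(x,x')\to\mathit{reach}(x,x')$ and $\mathit{reach}(x,x')\wedge\mathit{Next}(x',x'')\to\mathit{reach}(x,x'')$. Add $\mathit{reach}(x,x')\wedge\mathit{Val}_{u,v}(x)\wedge\mathit{Val}_{u,v'}(x')\to\mathit{goal}$.

In case (c), add $\mathit{Next}(x,x')\wedge\mathit{Val}_{u,v}(x)\to\mathit{Val}_{u,v}(x')$ and $\mathit{Val}_{u,v}(x)\wedge\mathit{Val}_{u,v'}(x)\to\mathit{goal}$.

Whether the clauses outside (3) already make $I$ positive can be decided without $G$. If they do not, then in each case any two readings of one coordinate along a run agree. So $I$ is positive exactly when, for some $y$ with $G(y)=1$, there is a run in which $x_t$ has value $y_{u_t}$ at $u_t$ for all $t\ge1$. This can be decided from the table.

Let $I_y$ be a single run with $\mathit{Val}_{u,y_u}$ true of every object, for every $u$. Lemma 7 gives $E\ge d/(2\eta)$. The classes do not depend on $d$, so no exponent $E$ is possible. □

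## 7. Concluding remarks

A fixed number of hidden unary predicates does not prevent polynomial time learning of connected recursive programs with a fixed number of variables per clause. Under a standard cryptographic assumption, the best degree grows as $(kr)^{\Theta(k)}$, and each of the three extensions in Theorem 3 destroys polynomial learnability.

The factor $f(k,r)$ in our analysis is very large, and the algorithm is not practical as it stands. It also invents polynomially many predicates. We do not know whether a number depending only on $k$ and $r$ would suffice.

Our lower bounds rely on the auxiliary predicates being hidden. In Shapiro's (1983) setting they can be read although they cannot be set. That setting lies between Khardon's and ours. Theorem 1 applies to it as far as the target predicate is concerned, but we have not determined the best degree there.
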